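# Exact Population-Guided Policy Search Can Be Exponentially Slower than a Single Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, the worst-case speed of population-guided parallel policy search (P3S) is determined in an exact model: policies are deterministic, critics and returns are exact, and each learner solves its update problem once per selection round. We construct a Markov decision process with $O(n)$ states, two actions and discount factor $0.99$ on which a single learner attains the optimal return in two rounds. From the same initial policy, P3S retains 99% of its optimality gap after $2^n$ rounds, although in every round every new policy is at least as good as the previous best policy at every state. The result extends to continuous actions with the squared distance of P3S-TD3. It also holds under the published rule and constants for adapting the guidance weight, when that rule averages uniformly over states. For every discount factor $\gamma\ge0.99$ and every sufficiently large distribution mismatch coefficient $\kappa$, the worst-case number of rounds needed to halve the gap is $\Theta(\kappa/(1-\gamma))$.

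## 1 Introduction

Training several learners together and letting the best one influence the others is a common way to use parallelism in reinforcement learning. In P3S (Jung et al. (2020)), a chief periodically identifies the learner with the highest return. We call this learner the *leader* and the others *followers*. The leader performs its ordinary update. Each follower optimizes its own critic, with a penalty on its distance from the leader's policy. Jung et al. prove, for the KL distance and under two assumptions, that each updated follower is at least as good as the previous best policy.

Monotone improvement is normally the first step toward a convergence rate, and here a good rate seems within reach. With exact critics, the leader performs a step of policy iteration, which contracts the error by the discount factor $\gamma$. The chief passes over the result of this step only in favor of a policy whose return is at least as high. One might therefore expect the population to be at least as fast as one learner.

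We show that this expectation fails by an exponential factor. For exact P3S with deterministic policies, any number $N\ge2$ of learners and any $\gamma\ge0.99$, the results are as follows.

- P3S can need exponentially many rounds, in the number of states, to close 1% of its optimality gap. This happens even though monotone improvement holds in every round and at every state. On the same instance, a single learner, unguided learners and periodic resetting all need two rounds.
- The worst-case time to halve the gap is $\Theta(\kappa/(1-\gamma))$ for large mismatch coefficient $\kappa$. The rate of policy iteration does not involve $\kappa$.
- The lower bounds survive the adaptation of the guidance weight, with uniform averaging over states, for a range of hyper-parameters that contains the published ones.

## 2 Background and Related Works

**Population-Based Training** Population-based training copies the parameters of successful learners to the others (Jaderberg et al. (2017)). Its preference for short-term gains has been observed empirically (Dalibard & Jaderberg (2021)). P3S replaces copying by a penalty, as leader stochastic gradient descent does in distributed optimization (Teng et al. (2019)). We know of no earlier lower bound on the number of rounds of P3S.

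**Complexity of Policy Iteration** For fixed $\gamma$, Howard's policy iteration is strongly polynomial (Ye (2011); Scherrer (2016)). Policy mirror descent with adaptive step sizes also attains the rate $\gamma$, without any mismatch coefficient (Johnson et al. (2023)). Exponential lower bounds for Howard's rule use undiscounted criteria or discount factors tending to one (Fearnley (2010); Hollanders et al. (2012); Zhong & Ye (2026)). The bound of Melekopoglou & Condon (1994) concerns rules that switch one action at a time. In our example $\gamma$ is fixed, the remaining gap is a constant, and a full Howard step from the best policy is computed in every round.

The idea of making policies count comes from these lower bounds, and geometric weights that make a counter monotone go back to Klee & Minty (1972). We also use the standard fact that self-loops shrink action gaps. The new element is a counter driven by changes of leader.

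**Selection by Return** Bhandari & Russo (2021) analyze line search using only the fact that the selected policy has at least the return of the greedy policy. They obtain the rate $1-(1-\gamma)\min_s\mu(s)$, where $\mu$ is the initial distribution, and ask whether the dependence on $\mu$ is an artifact. Our upper bound is their argument, written with the mismatch coefficient of Kakade & Langford (2002). We show that it is tight for P3S. We do not settle the question for line search.

## 3 Limits of Population-Guided Policy Search

Consider a Markov decision process (MDP) with finitely many states, initial distribution $\mu$ and $r_{\max}=\max|r(s,a)|$. The return of a policy is $J(\pi)=\sum_s\mu(s)V^\pi(s)$, and $J^*$ is its maximum. Let $\nu^*$ be the normalized discounted state occupancy of an optimal policy started from $\mu$. The mismatch coefficient is $\kappa=\max_s\nu^*(s)/\mu(s)$, with $0/0=0$.

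In round $t=0,1,\dots$, learner $i\in\{1,\dots,N\}$ holds a deterministic policy $\pi_t^i$. The chief selects $b_t\in\arg\max_iJ(\pi_t^i)$. We write $\pi_t^b$ for the selected policy and $\Delta_t=J^*-J(\pi_t^b)$ for its gap. At every state, the learners then compute

$$
\pi_{t+1}^i(s)\in\arg\max_a\Big\{Q^{\pi_t^i}(s,a)-\mathbf 1_{\{i\ne b_t\}}\,\beta_t\,D\big(a,\pi_t^b(s)\big)\Big\}.\tag{1}
$$

We call this scheme *exact P3S*. It minimizes the augmented loss of Jung et al. with one exact step per selection period, as in their analysis. It uses deterministic policies, as in their algorithm P3S-TD3. With two actions, any symmetric distance is described by one number, $\bar D=D(0,1)>0$.

### 3.1 Exponential Lower Bound under Monotone Improvement

**Theorem 1.** *Let $\gamma\in[0.99,1)$, $N\ge2$ and $\beta_0,\bar D>0$. Let $K\ge2$ and $L\ge1$ be integers, and put $T=2K^L-1$. There are a two-action MDP with $5L(K-1)+12$ states and an initial policy, common to all learners, with the following properties. They hold for exact P3S with any weights $\beta_t\in[\beta_0/4,\beta_0]$ and any tie-breaking.*

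*(a) For all $t<T$, we have $J(\pi_{t+1}^b)>J(\pi_t^b)$ and*

$$
Q^{\pi_{t+1}^i}(s,a)\ge Q^{\pi_t^b}(s,a)\qquad\text{for all } i,s,a.\tag{2}
$$

*(b) For all $t\le T$, we have $\Delta_t\ge0.99\,\Delta_0$ and $\Delta_t\ge0.6\,r_{\max}$.*

*(c) Policy iteration from the same initial policy attains $J^*$ in two steps.*

*(d) $\kappa\le\max\{2,\;2^{21}(16K)^L(1-\gamma)\}$.*

*Proof.* See Appendix A. ∎

With $K=2$ and $L=n$, the population stalls for $2^{n+1}-1$ rounds on $5n+12$ states. Eq. (2) is the monotone improvement property of Jung et al. Hence this property implies no polynomial bound on the number of rounds, even when it holds throughout the run.

The example works as follows. The optimal return is two consecutive greedy steps away, but two learners take turns as leader, so no learner ever makes the second step. The first step raises the leader's return only slightly. However, it creates large values at auxiliary states that the new policy does not visit, and the pattern of these values encodes the next value of a counter. After this learner is demoted, its critic still sees the pattern. Its next update writes the new counter value, while the penalty undoes the greedy step at the auxiliary states. The larger counter value gives it just enough return to lead again.

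### 3.2 Adaptive Weight and Continuous Actions

In the implementation of Jung et al., $\beta_t$ is adapted to keep the learners apart. Let $\widehat D_{spread}$ and $\widehat D_{change}$ be the averages of $D(\pi_{t+1}^i(s),\pi_t^b(s))$ and $D(\pi_{t+1}^i(s),\pi_t^i(s))$ over the followers $i\ne b_t$ and over states. Since eq. (1) updates all states, we use the uniform distribution in place of the replay distribution. With $d_{search}=\max\{\rho\widehat D_{change},d_{min}\}$, the rule is

$$
\beta_{t+1}=\begin{cases}2\beta_t&\text{if }\widehat D_{spread}>1.5\,d_{search},\\ \beta_t/2&\text{if }\widehat D_{spread}<d_{search}/1.5,\\ \beta_t&\text{otherwise.}\end{cases}\tag{3}
$$

Repeated halving would free the followers from the leader. The next theorem shows that this need not happen.

**Theorem 2.** *(a) Suppose $0<\rho<1.5(N-2)$ and $0<d_{min}<\bar D/2$. Then Theorem 1 holds with $\beta_t$ generated by eq. (3), on an MDP with at most $CLK$ states. Here $C$ depends only on $N$, $\rho$ and $d_{min}/\bar D$.*

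*(b) Theorem 1 and part (a) also hold with action space $[-1,1]$ and $D(a,a')=\frac12(a-a')^2$, where $\bar D=2$. The rewards are then quadratic and the transition probabilities affine in the action.*

*Proof.* See Appendix B. ∎

The published values $N=4$, $\rho=2$, $d_{min}\in\{0.02,0.05\}$, $\beta_0=1$ and $\gamma=0.99$ satisfy these conditions for the squared distance.

## 4 Comparisons

### 4.1 Comparison to upper bounds

The following bounds use standard arguments. They show that Theorem 1 has the right order.

**Proposition 1.** *For exact P3S on a finite MDP, with any $N$, $D$ and weights $\beta_t$, the following hold.*

*(a) $\Delta_t\le\big(1-(1-\gamma)/\kappa\big)^t\Delta_0$.*

*(b) Suppose the chief keeps the current leader unless the best learner beats it by more than $\delta\ge0$. Then $\Delta_t\le\zeta$, for $0<\zeta\le r_{\max}$, as soon as*

$$
t\ge\Big(1+\min\big\{|\mathcal A|^{|\mathcal S|},\ \Delta_0/\delta\big\}\Big)\Big\lceil\frac1{1-\gamma}\log\frac{2r_{\max}}{(1-\gamma)\zeta}\Big\rceil ,
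$$

*where $\Delta_0/\delta$ is read as $\infty$ if $\delta=0$.*

*(c) Suppose that in every round $t\ge1$ the previous leader $i=b_{t-1}$ satisfies $Q^{\pi_t^i}(s,\pi_t^b(s))\ge V^{\pi_t^i}(s)$ for all $s$. Then $\|V^*-V^{\pi_t^b}\|_\infty\le\gamma^t\|V^*-V^{\pi_0^b}\|_\infty$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Let $\gamma\ge0.99$, $N\ge2$ and $\kappa_0\ge\max\{2,2^{26}(1-\gamma)\}$. Let $\beta_t$ be a positive constant, or be adapted as in Theorem 2(a). Over two-action MDPs with $\kappa\le\kappa_0$, the worst-case number of rounds that exact P3S needs to halve its gap lies between $2^{-25}\kappa_0/(1-\gamma)$ and $\lceil\kappa_0/(1-\gamma)\rceil$.*

*Proof.* The upper bound follows from Proposition 1(a). For the lower bound, take $L=1$ and $K=\lfloor2^{-25}\kappa_0/(1-\gamma)\rfloor\ge2$ in Theorem 1 or 2. Then $\kappa\le\kappa_0$ and $T\ge K+1$. ∎

By part (b) with $\delta=0$, the exponential order is also tight. For two actions, fixed $\gamma\ge0.99$, accuracy $r_{\max}/2$ and ties resolved in favor of the current leader, the worst case is $2^{\Theta(|\mathcal S|)}$ rounds. A margin $\delta>0$ removes the dependence on the number of states.

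The hypothesis of part (c) is Assumption 1 of Jung et al., applied to the previous leader. That assumption alone therefore gives the rate of policy iteration, while the monotonicity derived from it gives no such rate. The assumption fails in our example.

### 4.2 Comparison with other parallel schemes

Jung et al. compare P3S with unguided learners that only share experience, and with periodic resetting to the best policy. In the exact model, each learner in these two schemes performs policy iteration. Theorem 1 with $K=2$ and $L=n$ thus gives the following separation.

| Scheme | Rounds to reach $J^*$ |
|---|---|
| Single learner | $2$ |
| Experience sharing only ($\beta=0$) | $2$ |
| Resetting | $2$ |
| P3S | at least $2^{n+1}$ |

Soft guidance is intended as a compromise between no guidance and resetting, yet it can be exponentially slower than both.

## 5 Conclusion

In this paper, we have shown that exact P3S with deterministic policies halves its gap in $O(\kappa/(1-\gamma))$ rounds, and that this order cannot be improved for $\gamma\ge0.99$ and large $\kappa$. The number of rounds can be exponential in the number of states, even on runs that improve monotonically at every state.

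These are worst-case results and do not contradict the reported experimental gains. The exponential example requires the chief to resolve exponentially small differences in return, which Proposition 1(b) shows to be unavoidable. Noisy selection, several exact improvement steps per period, and the KL penalty over unrestricted stochastic policies are not covered.

## Appendix A. Proof of Theorem 1

Multiplying all rewards and all $\beta_t$ by one positive number does not change a run. We may therefore assume $\beta_0\bar D=4$, so that $\beta_t\bar D\in[1,4]$. Put $h=1-\gamma\le0.01$ and $A^\pi(s)=Q^\pi(s,1)-Q^\pi(s,0)$. By eq. (1), a follower whose current policy is $\pi$ obeys three rules.

- **(R1)** It plays $1$ if $A^\pi(s)>4$, and $0$ if $A^\pi(s)<-4$.
- **(R2)** It copies the leader's action if $|A^\pi(s)|<1$.
- **(R3)** It plays $0$ if the leader plays $0$ and $A^\pi(s)<1$.

### A.1. A Preliminary Step: The Counter

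We use radices $K_0=K_1=2$ and $K_2=\dots=K_{L+1}=K$. The place values are $B_0=1$ and $B_{j+1}=K_jB_j$, and we put $B=B_{L+2}=4K^L$. For an integer $0\le W<B$, define

$$
F_j=\lfloor W/B_j\rfloor,\qquad X_j=F_j-K_jF_{j+1},\qquad R_j=W-B_{j+1}F_{j+1}.
$$

Thus $X_j$ is the $j$-th digit of $W$, and $R_j=W\bmod B_{j+1}$.

A *cell* is a pair $(j,k)$ with $1\le j\le L+1$ and $1\le k<K_j$. Its content is $\chi_{jk}(W)=\mathbf 1_{\{X_j\ge k\}}$, so that $\sum_k\chi_{jk}=X_j$. Each cell has two thresholds $\theta^-_{jk}<\theta^+_{jk}$ in $[0,B]$:

$$
(\theta^-_{11},\theta^+_{11})=(3,4),\qquad(\theta^-_{jk},\theta^+_{jk})=(kB_j-4,\ B_{j+1}-4)\quad(j\ge2).
$$

Call $W$ *admissible* if $W=2$, or if $W$ is odd and $W\le B-5$. Its successor is $W^+=5$ in the first case and $W^+=W+4$ in the second. The successor is always odd.

**Lemma 1.** *For admissible $W$, we have $\chi_{jk}(W^+)=1$ if and only if $\theta^-_{jk}\le R_j(W)<\theta^+_{jk}$.*

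*Proof.* For $j=1$, both conditions are equivalent to $W\equiv3\pmod4$. For $j\ge2$, the numbers $W^+$ and $W+4$ have the same $j$-th digit. This digit is at least $k$ exactly when $(R_j+4)\bmod B_{j+1}\ge kB_j$. If $R_j+4\ge B_{j+1}$, the residue is at most $3<B_j$. Hence the condition is $kB_j\le R_j+4<B_{j+1}$. ∎

### A.2. The MDP

Define

$$
c=\frac{16^{-(L+3)}}{B},\qquad\epsilon=\frac c8,\qquad c_j=16^jB_jc,\qquad w_j=(K_j-1)c_j,
$$

$$
\eta_j=16^{-(j+1)},\qquad\ell_j=\frac14-\frac{\eta_j}8,\qquad\sigma=\frac1{256}.
$$

Then $c_{j+1}=16K_jc_j$ and $\eta_jc_{j+1}=cB_{j+1}$. Since $B_{j+1}(1+F_{j+1})\le B$, we have for $1\le j\le L+1$

$$
\epsilon<c\le w_j,\qquad cB\le\sigma,\qquad w_j+\frac{c_{j+1}F_{j+1}}{16}\le16^jcB\le\sigma.\tag{4}
$$

There are seven states $\bot,v_0,v_1,e,d_0,z,p$, and five states $d_{jk},m_{jk},u_{jk},y^-_{jk},y^+_{jk}$ for each of the $1+L(K-1)$ cells. This gives $5L(K-1)+12$ states.

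We describe an action by a formal expression $r+\sum_{s'}\omega(s')\,s'$. The action yields reward $r$, moves to $s'$ with probability $\omega(s')/\gamma$, and moves to $\bot$ with the remaining probability. We write $\bar d_j=\frac1{K_j-1}\sum_kd_{jk}$ and $\bar d_{L+2}=0$.

| State | Action 0 | Action 1 |
|---|---|---|
| $\bot$ | $0$ | $-1$ |
| $v_0$ | $d_0/2$ | $-10h+\gamma v_1$ |
| $v_1$ | $\gamma v_0$ | $20h+\gamma v_0$ |
| $e$ | $0$ | $8$ |
| $d_0$ | $(c/8)\,e+\bar d_1/16$ | $\epsilon+\bar d_1/16$ |
| $d_{jk}$ | $m_{jk}/2$ | $\epsilon+\bar d_{j+1}/16$ |
| $m_{jk}$ | $u_{jk}/2$ | $\epsilon+2w_j+\bar d_{j+1}/8$ |
| $u_{jk}$ | $\ell_j\bar d_{j+1}+y^+_{jk}/2+z/16$ | $4w_j+\ell_j\bar d_{j+1}+y^-_{jk}/2$ |
| $y^\pm_{jk}$ | $0.98\,y^\pm_{jk}+\eta_j\bar d_{j+1}/200$ | $0.98\,y^\pm_{jk}+\big(z+d_0-c(\theta^\pm_{jk}-\frac12)\big)/200$ |
| $z$ | $0.99\,z$ | $0.8+0.99\,z$ |
| $p$ | $z/8$ | $-1+3e/4$ |

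In every entry the weights are nonnegative and sum to at most $\gamma$, so the table defines an MDP. It has $r_{\max}=8$. Every policy below plays $0$ at $\bot$ and has value $0$ there. Its action values are therefore obtained by substituting its state values into the table.

The states $u_{jk}$ and $e$ store the counter. The states $d_{jk}$ and $m_{jk}$ pass its value on to $v_0$, and they make a greedy policy bypass $u_{jk}$. The states $y^\pm_{jk}$ test the thresholds, and $z$ amplifies the outcome. The state $p$ is needed only in Appendix B.

The initial distribution is

$$
\mu(v_1)=\xi=\min\Big\{\frac12,\frac{c}{80h}\Big\},\qquad\mu(v_0)=1-\xi.
$$

Put $\lambda=(1-h\xi)c/2$, and note that $\lambda>3c/8$.

### A.3. Counter Policies

For $\alpha\in\{0,1\}$, let $\pi[W,\alpha]$ be the policy that plays $\chi_{jk}(W)$ at $u_{jk}$, plays $X_0$ at $e$, plays $\alpha$ at $p$, and plays $0$ elsewhere. Put

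$$
f_{jk}=w_j\chi_{jk}+c_{j+1}F_{j+1}/16.
$$

**Lemma 2.** *The policy $\pi=\pi[W,\alpha]$ has the following values and action gaps. In particular, $J(\pi)=\lambda W$.*

| State | $V^\pi$ | $A^\pi$ |
|---|---|---|
| $\bot$ | $0$ | $-1$ |
| $v_0$ | $cW/2$ | $-10h-(1-\gamma^2)cW/2$ |
| $v_1$ | $\gamma cW/2$ | $20h$ |
| $e$ | $8X_0$ | $8$ |
| $d_0$ | $cW$ | $\epsilon-cX_0$ |
| $d_{jk}$ | $f_{jk}$ | $\epsilon-w_j\chi_{jk}$ |
| $m_{jk}$ | $2f_{jk}$ | $\epsilon+2w_j(1-\chi_{jk})$ |
| $u_{jk}$ | $4f_{jk}$ | $4w_j$ |
| $y^\pm_{jk}$ | $cB_{j+1}F_{j+1}/4$ | $c\,(R_j-\theta^\pm_{jk}+\frac12)/200$ |
| $z$ | $0$ | $0.8$ |
| $p$ | $\alpha(6X_0-1)$ | $6X_0-1$ |

*Proof.* We check that the listed values solve the Bellman equation of $\pi$, whose solution is unique. Averaging $f_{jk}$ over $k$ gives

$$
V^\pi(\bar d_j)=c_jX_j+K_jc_jF_{j+1}=c_jF_j.
$$

The identity $V^\pi(\bar d_j)=c_jF_j$ also holds for $j=L+2$, where $F_{L+2}=0$.

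- At $y^\pm_{jk}$, the equation is $0.02\,V^\pi(y^\pm_{jk})=\eta_jc_{j+1}F_{j+1}/200$, which gives the listed value.
- At $u_{jk}$, action $a$ has value $4w_ja+(\ell_j+\eta_j/8)c_{j+1}F_{j+1}$. For $a=\chi_{jk}$ this is $4f_{jk}$.
- At $d_0$, action $0$ has value $cX_0+c_1F_1/16=c(X_0+2F_1)=cW$.

The other equations are immediate. The last column follows by subtracting the two expressions of each state, using $W-B_{j+1}F_{j+1}=R_j$ at $y^\pm_{jk}$. ∎

**Lemma 3.** *If $W'\ge W$ and $W'$ is odd, then $V^{\pi[W',\alpha]}\ge V^{\pi[W,0]}$ at every state.*

*Proof.* By Lemma 2, only $f_{jk}$ needs to be checked. If $F_{j+1}$ is the same for $W$ and $W'$, then $X_j$ does not decrease, so neither does $\chi_{jk}$. Otherwise the second term of $f_{jk}$ rises by at least $c_{j+1}/16=K_jc_j$, while the first falls by at most $w_j<K_jc_j$. ∎

**Lemma 4.** *If the leader holds $\pi[W,0]$, then a follower holding $\pi[W',\alpha]$ moves to $\pi\big[2\lfloor W/2\rfloor+1,\ W'\bmod2\big]$.*

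*Proof.* We use Lemma 2 for $W'$, together with eq. (4). At $e$ the follower plays $1$ by (R1). At $u_{jk}$ it copies the leader by (R2). At $p$ the gap is $5$ for odd $W'$ and $-1$ for even $W'$, so it plays $W'\bmod2$ by (R1) or (R3). At every other state the leader plays $0$ and the gap is below $1$, so (R3) applies. ∎

### A.4. Greedy Policies

No gap in Lemma 2 is zero, and none depends on $\alpha$. Hence $\pi[W,\alpha]$ has a unique greedy policy $g[W]$. It plays $1$ exactly at the following states:

- always at $v_1$, $e$, $z$, and all $m_{jk}$ and $u_{jk}$;
- at $d_0$ if $X_0=0$, and at $d_{jk}$ if $\chi_{jk}=0$;
- at $y^\pm_{jk}$ if $R_j\ge\theta^\pm_{jk}$;
- at $p$ if $X_0=1$.

**Lemma 5.** *(a) $J(g[W])<\lambda(W+1)$.*

*(b) Any greedy policy for $g[W]$ plays $1$ at $v_0$ and $v_1$.*

*(c) Let $W$ be admissible, and let the leader hold any policy of the form $\pi[W',0]$. Then a follower holding $g[W]$ moves to $\pi[W^+,0]$.*

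*Proof.* Write $U=V^{g[W]}$, $A=A^{g[W]}$ and $V=V^{\pi[W,0]}$. We have $U(z)=80$ and $U(e)=8$. If $\chi_{jk}=1$, then $g[W]$ goes from $d_{jk}$ to $m_{jk}$ and plays $1$ there. If $\chi_{jk}=0$, it plays $1$ at $d_{jk}$. Treating $d_0$ in the same way, we get

$$
U(d_{jk})=w_j\chi_{jk}+\frac{U(\bar d_{j+1})}{16}+\epsilon\Big(1-\frac{\chi_{jk}}2\Big),\qquad U(d_0)=cX_0+\frac{U(\bar d_1)}{16}+\epsilon(1-X_0).
$$

The function $V$ satisfies the same recursion without the $\epsilon$ terms. Downward induction on $j$ gives

$$
0\le U-V\le2\epsilon\qquad\text{at }d_0\text{ and at every }d_{jk}.\tag{5}
$$

In particular, $0\le U(d_0)\le cB\le\sigma$.

(a) We have $U(v_0)=U(d_0)/2$ and $U(v_1)=20h+\gamma U(v_0)$. By eq. (5),

$$
J(g[W])-\lambda W\le\epsilon+20h\xi\le 3c/8<\lambda.
$$

(b) We have

$$
A(v_0)=h\big(20\gamma-10-(1+\gamma)U(v_0)\big),\qquad A(v_1)=20h.
$$

Both numbers lie in $(0,1)$.

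(c) If $R_j\ge\theta^\pm_{jk}$, then $U(y^\pm_{jk})=\big(80+U(d_0)-c(\theta^\pm_{jk}-\frac12)\big)/4$. Otherwise $U(y^\pm_{jk})=\eta_jU(\bar d_{j+1})/4\le(cW+2\epsilon)/4$. In both cases $U(y^\pm_{jk})\ge0$ and

$$
\Big|U(y^\pm_{jk})-20\cdot\mathbf 1_{\{R_j\ge\theta^\pm_{jk}\}}\Big|\le\sigma.
$$

The gap at $u_{jk}$ is

$$
A(u_{jk})=4w_j+\tfrac12\big(U(y^-_{jk})-U(y^+_{jk})\big)-5.
$$

By Lemma 1 and eq. (4), it lies within $5\sigma$ of $10\chi_{jk}(W^+)-5$. So by (R1), the follower plays $\chi_{jk}(W^+)$ at $u_{jk}$. Since $A(e)=8$, it plays $1=X_0(W^+)$ at $e$.

The leader plays $0$ at all remaining states. By (R3), it suffices to show $A<1$ there.

- At $v_0$ and $v_1$, this was shown in (b).
- At $\bot$, $z$ and $p$, the gaps are $-1$, $0.8$ and $5-10=-5$.
- At $y^\pm_{jk}$, the gap is at most $(80+\sigma+c/2)/200<1$.
- At $d_0$, $d_{jk}$ and $m_{jk}$, action $1$ has value at most $4\sigma$ by eqs. (4) and (5). Action $0$ has nonnegative value, because $U(m_{jk})$ and $U(u_{jk})$ are sums of nonnegative terms. ∎

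### A.5. Proof of Theorem 1

All learners start from $\pi[2,0]$. Put $W_0=2$ and $W_t=2t+1$ for $t\ge1$. Then $W_T=B-1$. For $1\le t<T$, the number $W_{t-1}$ is admissible and $W_{t-1}^+=W_{t+1}$.

We claim that at the start of each round $1\le t\le T$, the population consists of

$$
\underbrace{\pi[W_t,0]}_{\text{leader}},\qquad\underbrace{g[W_{t-1}]}_{\text{previous leader}},\qquad N-2\text{ copies of }\begin{cases}\pi[3,0]&\text{if }t=1,\\ \pi[W_{t-1},1]&\text{if }t\ge2.\end{cases}\tag{6}
$$

In round $0$, the leader moves to $g[2]$, and all followers move to $\pi[3,0]$ by Lemma 4. Since $J(g[2])<3\lambda$, one of these identical followers is selected. This proves eq. (6) for $t=1$.

Suppose eq. (6) holds for some $t<T$. The three kinds of learners are updated as follows.

- The leader moves to $g[W_t]$. Its return is below $\lambda(W_t+1)$ by Lemma 5(a).
- The previous leader moves to $\pi[W_{t+1},0]$ by Lemma 5(c). Its return is $\lambda(W_t+2)$.
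- The others move to $\pi[W_t,1]$ by Lemma 4. Their return is $\lambda W_t$.

The previous leader is thus the unique best learner, and eq. (6) holds for $t+1$.

**(a)** The best return $\lambda W_t$ is strictly increasing. The leader's new policy dominates $\pi_t^b$ at every state by the policy improvement theorem. The followers' new policies dominate it by Lemma 3. Dominance of state values implies eq. (2).

**(b) and (c)** The states other than $v_0$ and $v_1$ form a closed set, and $V^*(\bot)=0$. Substituting $80$ for every state in their expressions gives at most $80$. By monotonicity of the Bellman operator, $V^*\le80$ on this set. Consequently $V^*(d_0)\le5+10c<6$, so $Q^*(v_0,0)<3$.

Playing $1$ at both $v_0$ and $v_1$ gives the value $(20\gamma-10)/(1+\gamma)\in[4.9,5]$ at $v_0$, and a larger value at $v_1$. Action $1$ is always better at $v_1$. Hence optimal policies play $1$ at both states, every policy that does so has return $J^*$, and $J^*\ge4.9$. Part (c) now follows from Lemma 5(b) with $W=2$.

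For $t\le T$ we have $0\le J(\pi_t^b)\le\lambda B\le\sigma$. Therefore

$$
\Delta_t\ge J^*-\sigma\ge\max\{0.99J^*,\,4.8\}\ge\max\{0.99\Delta_0,\,0.6\,r_{\max}\}.
$$

**(d)** The occupancy $\nu^*$ is supported on $\{v_0,v_1\}$, where $\mu\ge\xi$. Thus $\kappa\le1/\xi=\max\{2,80h/c\}$, and $80/c=320\cdot16^3(16K)^L\le2^{21}(16K)^L$. ∎

## Appendix B. Proof of Theorem 2

**(a)** The hypotheses imply $N\ge3$ and

$$
\varphi=\frac{(N-1)\,d_{min}}{(N-2)\,\bar D}<1.
$$

Let $S_0$ be the number of states in Appendix A. Add copies of $p$ and of $\bot$, with the same expressions as the originals, until there are $S$ states. Choose their numbers so that $p$ and its copies form a fraction $\varphi+O(1/S)$ of all states. The new states have no incoming transitions and no initial probability, and every learner treats a copy exactly as it treats the original. Hence Appendix A remains valid as long as $\beta_t\in[\beta_0/4,\beta_0]$.

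We verify this range by induction, together with eq. (6). Write $\approx$ for equality up to $O(\bar DS_0/S)$, uniformly in $t$. To this accuracy, only $p$ and its copies contribute to the two statistics in eq. (3).

In round $0$, the leader and all updated followers play $0$ at $p$, so $\widehat D_{spread}\approx0$. In a round $t\ge1$, the leader plays $0$ at $p$, and exactly $N-2$ updated followers play $1$. Therefore

$$
\widehat D_{spread}\approx\frac{N-2}{N-1}\,\varphi\bar D=d_{min}.
$$

If $S/S_0$ is large enough, then $\widehat D_{spread}<1.5\,d_{min}$ in every round, and $\beta_t$ is never doubled.

In a round $t\ge2$, exactly one follower changes its action at $p$. It is the previous leader, which goes from $1$ to $0$. So $\widehat D_{change}\approx d_{min}/(N-2)$. By hypothesis,

$$
\frac1{1.5}\max\Big\{\frac{\rho\,d_{min}}{N-2},\ d_{min}\Big\}<d_{min}.
$$

If $S/S_0$ is large enough, $\beta_t$ is therefore not halved in these rounds. The required ratio $S/S_0$ depends only on $N$, $\rho$ and $d_{min}/\bar D$.

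Thus halving can occur only after rounds $0$ and $1$, and $\beta_t\in\{\beta_0,\beta_0/2,\beta_0/4\}$ throughout.

**(b)** Take the two-action instance for $\bar D=2$, with rewards scaled to the given $\beta_0$. Identify actions $0$ and $1$ with $-1$ and $+1$. For $a\in[-1,1]$, interpolate rewards and transition probabilities affinely, and subtract $\beta_0(1-a^2)$ from the reward. The original rewards lie in $[-\beta_0/2,4\beta_0]$, so $r_{\max}=4\beta_0$ is unchanged.

Every action-value function is now an affine function of $a$ plus $\beta_0a^2$. As long as $\beta_t\le\beta_0$, every objective in eq. (1) is strictly convex in $a$, so its maximizers lie in $\{-1,+1\}$. The same holds for the Bellman optimality equation. At these two actions, rewards, transitions and distances agree with those of the two-action instance. By induction, the runs and the statistics in eq. (3) coincide. The optimal policies also coincide, and so do $J^*$ and $\kappa$. Dominance of state values gives eq. (2) for all $a\in[-1,1]$. ∎

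## Appendix C. Proof of Proposition 1

Let $\mathcal T$ be the Bellman optimality operator, let $V_t=V^{\pi_t^b}$, and let $g_t$ be the leader's updated policy. The policy improvement theorem gives $V^{g_t}\ge\mathcal TV_t\ge V_t$.

**(a)** Put $G=\mathcal TV_t-V_t\ge0$. The performance difference identity (Kakade & Langford (2002)) states that

$$
\Delta_t=\frac1{1-\gamma}\sum_s\nu^*(s)\Big(Q^{\pi_t^b}(s,\pi^*(s))-V_t(s)\Big).
$$

Hence $\Delta_t\le\frac\kappa{1-\gamma}\sum_s\mu(s)G(s)$. The policy $g_t$ is a candidate in round $t+1$, so

$$
\Delta_t-\Delta_{t+1}\ge\sum_s\mu(s)G(s)\ge\frac{1-\gamma}\kappa\,\Delta_t.
$$

**(b)** The leader's return never decreases, and it rises by more than $\delta$ at each change of leader. The policies selected at these changes are therefore distinct, and the number $n_c$ of changes is at most $\min\{|\mathcal A|^{|\mathcal S|},\Delta_0/\delta\}$.

Let $m$ be the ceiling in the statement. Among the first $n_c+1$ blocks of $m$ rounds, some block contains no change. In that block the leader performs $m$ steps of policy iteration. Its gap is then at most $2r_{\max}\gamma^m/(1-\gamma)\le\zeta$, and the gap never increases afterwards.

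**(c)** By the policy improvement theorem, the hypothesis gives $V_t\ge V^{g_{t-1}}\ge\mathcal TV_{t-1}$. Thus $0\le V^*-V_t\le\mathcal TV^*-\mathcal TV_{t-1}$, and the claim follows because $\mathcal T$ is a $\gamma$-contraction. ∎
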